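# A Short Convergence Proof for the AlphaRob Portfolio Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why does AlphaRob converge? This algorithm of Chakrabarti (2021) mixes the minimum-variance and the estimated maximum-Sharpe portfolios. It minimizes the worst-case regret of an approximate formula for the expected Sharpe ratio, over a box of parameter values. We give a short, self-contained proof of its convergence theorem, for that formula and with exact steps. As in the original theorem, the box is bounded and the ratio $\theta$ of the minimum-variance Sharpe ratio to the maximum one is at least some $\theta_->0$. A sum-of-squares identity makes the squared regret equal to one plus the square of a linear-fractional function. It follows that one of the algorithm's two curves never moves, and the rate comes from the monotonicity of a single quotient. The proof needs no derivative estimates. It also identifies the unspecified constant in the rate: we can take $C=\theta_-^2/(1-\theta_-^2)$.

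*Keywords:* Finance, Robust optimization, Sharpe ratio, Fractional programming

## 1. Introduction

Sample means of asset returns are noisy. A common remedy is to combine an estimated optimal portfolio with the minimum-variance portfolio, which does not use the means. Kan & Zhou (2007) choose such a combination by its expected utility, and Lassance (2026) by its expected out-of-sample Sharpe ratio. The best combination depends on unknown parameters.

Chakrabarti (2021) handles this by minimizing worst-case regret. Each parameter value gives a curve of performance against the combination weight. The AlphaRob algorithm keeps two such curves, finds their intersection, and replaces them by the worst curves at that point. That paper's main guarantee is its Theorem 7, which says that the iteration converges at a geometric rate. It rests on Theorem 4, which locates the mode of each curve, and Theorem 6, which picks the worst curve with a given mode. We ask two questions:

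*Is there one elementary reason for all three theorems?*

*What is the constant in the rate of convergence?*

Iterations of this type are familiar. AlphaRob resembles the Remez exchange method, and Rangarajan (2017) treats univariate max–min problems for finitely many strictly quasiconcave functions. Crouzeix et al. (1985) prove convergence rates for minimizing the largest of finitely many ratios, and Barros et al. (1996) give a dual method that approaches the optimal value from below. We borrow the usual plan of such analyses, which is to show that every step closes a fixed fraction of the remaining gap. We use no theorem from these papers.

### 1.1. Our Approach

We first complete a square. This writes the squared regret as $1+g^2$, where $g$ is linear-fractional in the combination weight. The two preliminary theorems can be read off from the coefficients of $g$.

Next, we observe that all three coefficients of $g$ are smallest at the same corner of the parameter box. So the algorithm's left curve never changes, and its iterates move in one direction. We then compare the right curve with this fixed curve through one monotone quotient. Evaluating the quotient at two consecutive iterates gives the rate.

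We keep the hypotheses of the original convergence theorem and assume none of that paper's results. Like the original, our theorem concerns the approximate Sharpe ratio formula and the algorithm with exact steps. The original proofs are in an e-companion that we could not consult, so we cannot offer a line-by-line comparison. We know of no other proof.

Section 2 sets up the problem. Section 3 presents the identity, and Section 4 applies it to the robust problem and the algorithm. Section 5 concludes. Appendix A has the complete proofs. Appendix B, which the main proof does not use, derives the expansion behind the approximate formula under an additional hypothesis.

## 2. Formal setup

There are $p$ assets with mean $\boldsymbol\mu$ and known covariance $\Sigma$. Let $\hat{\boldsymbol\mu}$ be the mean of $n$ independent samples of their returns. Define

$$\boldsymbol m=\Sigma^{-1/2}\mathbf 1,\quad \boldsymbol z=\Sigma^{-1/2}\boldsymbol\mu,\quad \hat{\boldsymbol z}=\Sigma^{-1/2}\hat{\boldsymbol\mu},\quad \rho=\|\boldsymbol z\|,\quad \theta=\frac{\boldsymbol m^T\boldsymbol z}{\|\boldsymbol m\|\rho},\quad \epsilon=\frac pn.$$

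Here $\rho$ is the Sharpe ratio of the maximum-Sharpe portfolio, and $\rho\theta$ is that of the minimum-variance portfolio. The combination with weight $\alpha\ge0$ is $\Sigma^{-1/2}(\boldsymbol m+\alpha\hat{\boldsymbol z})$, scaled to sum to one. AlphaRob scores it by the following approximation to its expected Sharpe ratio (Chakrabarti, 2021, Eqs. 9–10):

$$\mathcal S(\alpha)=\frac{\rho}{\sqrt{1+q(\alpha)}},\qquad q(\alpha)=\frac{\|\boldsymbol m\|^2(1-\theta^2)+\epsilon\alpha^2}{(\|\boldsymbol m\|\theta+\alpha\rho)^2}.\tag{1}$$

The pair $(\rho,\theta)$ is only known to lie in a box

$$\mathcal B=[\rho_-,\rho_+]\times[\theta_-,\theta_+],\qquad 0\le\rho_-\le\rho_+<\infty,\quad 0<\theta_-\le\theta_+\le1.\tag{2}$$

Let $\alpha^\star$ minimize $q$ for a given pair. The regret of $\alpha$ is $\mathcal S(\alpha^\star)/\mathcal S(\alpha)$. Minus twice its logarithm is

$$h(\alpha\mid\rho,\theta)=\log(1+q(\alpha^\star))-\log(1+q(\alpha)),$$

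and this formula also defines $h$ when $\rho=0$. The robust problem is

$$\kappa_{rob}=\max_{\alpha\ge0}\ \min_{(\rho,\theta)\in\mathcal B}h(\alpha\mid\rho,\theta),\tag{3}$$

and $\alpha_{rob}$ denotes a maximizer.

**Notation.** Eq. 1 involves $\alpha$ and $\|\boldsymbol m\|$ only through their ratio. So we measure $\alpha$ in units of $\|\boldsymbol m\|$ and set $\|\boldsymbol m\|=1$. This changes no value of $h$. We write

$$u=1-\theta^2,\qquad T=\sqrt{1/\theta_-^2-1}.$$

## 3. Analysis of the Expected Sharpe Ratio

To each pair $(\rho,\theta)\in\mathcal B$ we attach three numbers and a function:

$$\gamma=\frac{\rho u}{\epsilon\theta},\qquad b=\frac{\sqrt{\epsilon+\rho^2u}}{\epsilon},\qquad c=\frac\rho\theta,\qquad g(\alpha)=\frac{\alpha-\gamma}{b(1+c\alpha)}.\tag{4}$$

**Lemma 1.** *The function $g$ is strictly increasing on $[0,\infty)$, with $g(\gamma)=0$ and $|g(0)|=\gamma/b\le T$. Moreover,*

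$$1+q(\alpha)=\frac{\epsilon+\rho^2u}{\epsilon\theta^2+\rho^2u}\,\bigl(1+g(\alpha)^2\bigr).\tag{5}$$

*Hence $\alpha^\star=\gamma$ and $h(\alpha\mid\rho,\theta)=-\log(1+g(\alpha)^2)$.*

So a lower curve $h$ is the same thing as a higher curve $g^2$. We call $\gamma$ the *mode* of the pair. The identity comes from the standard view of a Sharpe ratio as a multiple of a cosine, with $g$ as the tangent of the angle to the best combination. Its first consequence is Theorem 4 of Chakrabarti (2021).

**Theorem 1.** *Let $\rho>0$ and $0<\theta<1$, and put $\Delta=\rho^2-(\rho\theta)^2$. The function $\mathcal S$ of Eq. 1 is unimodal on $[0,\infty)$. In the original units,*

$$\alpha^\star=\frac{n\|\boldsymbol m\|\rho}{p}\Bigl(\frac1\theta-\theta\Bigr),\qquad \mathcal S(\alpha^\star)=\rho\left(1+\frac{1}{(\rho\theta)^2/\Delta+(n/p)\rho^2}\right)^{-1/2}.$$

**Remark 1.** Let $\boldsymbol w_{\rm MV}$ be the minimum-variance portfolio, and let $\beta$ be the share of the estimated maximum-Sharpe portfolio in the combination. Then $\beta/(1-\beta)=\alpha\,\boldsymbol w_{\rm MV}^T\hat{\boldsymbol\mu}$ and $\boldsymbol w_{\rm MV}^T\boldsymbol\mu=\rho\theta/\|\boldsymbol m\|$. So

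$$\frac{\beta^\star}{1-\beta^\star}=\frac np\,\Delta\,\frac{\boldsymbol w_{\rm MV}^T\hat{\boldsymbol\mu}}{\boldsymbol w_{\rm MV}^T\boldsymbol\mu}.$$

The original statement prints the right side as $\beta^\star$ itself.

## 4. Robust Optimization

### 4.1. Simplification of the robust optimization

The modes of the pairs in $\mathcal B$ fill an interval $\mathcal I=[\gamma_-,\gamma_+]$. For $\gamma\in\mathcal I$, let $\Gamma_\gamma$ be the compact set of pairs in $\mathcal B$ with mode $\gamma$. Its *representative* $(\rho_\gamma,\theta_\gamma)$ is the pair with the smallest $\theta$, with ties broken by the smallest $\rho$. We write $b_\gamma$, $c_\gamma$, $g_\gamma$ and $h(\alpha\mid\gamma)$ for the corresponding quantities. The next result is Theorem 6 of Chakrabarti (2021).

**Theorem 2.** *The representative minimizes both $b$ and $c$ over $\Gamma_\gamma$. Hence $h(\alpha\mid\gamma)\le h(\alpha\mid\rho,\theta)$ for all $\alpha\ge0$ and all $(\rho,\theta)\in\Gamma_\gamma$. No tie occurs if $\theta_\gamma<1$, and in particular if $\gamma>0$.*

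**Remark 2.** The original statement says that ties never occur. This fails when $\theta_+=1$ and $0<\rho_-<\rho_+$, since then $\Gamma_0=[\rho_-,\rho_+]\times\{1\}$. Our tie-breaking rule covers this case.

The curve with the leftmost mode has a special role. We denote it by $F=g_{\gamma_-}$.

**Lemma 2.** *Let $\gamma\in\mathcal I$ with $\gamma>\gamma_-$.*

*(a) For $\alpha\ge\gamma$, we have $0\le g_\gamma(\alpha)<F(\alpha)$.*

*(b) The quotient $\bigl(T^2-g_\gamma(\alpha)^2\bigr)/F(\alpha)^2$ is nonincreasing on $(\gamma_-,\gamma]$.*

Part (a) says that when a weight is too large, the worst case is always $F$. Part (b) will give the rate.

### 4.2. Algorithm

**Algorithm 1** (AlphaRob; Chakrabarti, 2021). Set $\gamma_{lo}^{(1)}=\gamma_-$ and $\gamma_{hi}^{(1)}=\gamma_+$. For $t=1,2,\dots$:

1. Find $\alpha^{(t)}\in[\gamma_{lo}^{(t)},\gamma_{hi}^{(t)}]$ with $h(\alpha^{(t)}\mid\gamma_{lo}^{(t)})=h(\alpha^{(t)}\mid\gamma_{hi}^{(t)})$. Call this common value $\kappa^{(t)}$.
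2. Let $\gamma_{lo}^{(t+1)}$ minimize $h(\alpha^{(t)}\mid\gamma)$ over $\gamma\in\mathcal I$ with $\gamma\le\alpha^{(t)}$.
3. Let $\gamma_{hi}^{(t+1)}$ minimize $h(\alpha^{(t)}\mid\gamma)$ over $\gamma\in\mathcal I$ with $\gamma\ge\alpha^{(t)}$.

Any minimizer may be chosen. If $\mathcal I$ is a single point, then $\alpha^{(t)}=\alpha_{rob}$ and $\kappa^{(t)}=\kappa_{rob}=0$ for all $t$. Otherwise $\theta_-<1$, and we obtain Theorem 7 of Chakrabarti (2021) with an explicit constant.

**Theorem 3.** *Let $\mathcal B$ satisfy Eq. 2, and suppose $\gamma_-<\gamma_+$. Then Algorithm 1 is well defined, and for all $t\ge1$,*

$$\kappa_{rob}\le\kappa^{(t+1)}\le\kappa^{(t)}\le\kappa^{(1)}<0,$$

$$\kappa^{(t)}-\kappa_{rob}\le\bigl(\kappa^{(1)}-\kappa_{rob}\bigr)\bigl(1+C\,|\kappa^{(1)}|\bigr)^{-(t-1)},\qquad C=\frac{\theta_-^2}{1-\theta_-^2}.$$

*Further, $\gamma_{lo}^{(t)}=\gamma_-$ for all $t$, the maximizer $\alpha_{rob}$ is unique, and $\alpha^{(t)}\uparrow\alpha_{rob}$.*

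The constant does not depend on $n$, $p$, $\|\boldsymbol m\|$, or the interval for $\rho$. For AlphaRob's default setting $\theta_-=0.2$, it equals $1/24$.

## 5. Discussion

The convergence of AlphaRob comes from two properties of the formula in Eq. 1. Its regret is a function of one linear-fractional expression, and the coefficients of that expression share a minimizing corner. The second property also simplifies the algorithm, because Step 2 can be deleted without changing any iterate.

Our theorem, like the original, does not bound the error of approximating the expected Sharpe ratio by Eq. 1. Nor does it cover the grid searches and post-processing used in the implementation.

## Appendix A. Proofs

**Proof of Lemma 1.** For $\alpha'>\alpha\ge0$,

$$g(\alpha')-g(\alpha)=\frac{(1+c\gamma)(\alpha'-\alpha)}{b(1+c\alpha)(1+c\alpha')}>0.$$

Also,

$$g(0)^2=\frac{\gamma^2}{b^2}=\frac{u}{\theta^2}\cdot\frac{\rho^2u}{\epsilon+\rho^2u}\le T^2.$$

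The classical two-square identity gives

$$(u+\epsilon\alpha^2)(\epsilon\theta^2+\rho^2u)=\epsilon u(\theta+\alpha\rho)^2+(\epsilon\theta\alpha-\rho u)^2.$$

Divide by $(\theta+\alpha\rho)^2$ and add $\epsilon\theta^2+\rho^2u$ to both sides. Since $u+\theta^2=1$, we get

$$(1+q(\alpha))(\epsilon\theta^2+\rho^2u)=\epsilon+\rho^2u+\Bigl(\frac{\epsilon(\alpha-\gamma)}{1+c\alpha}\Bigr)^2=(\epsilon+\rho^2u)\bigl(1+g(\alpha)^2\bigr).$$

This is Eq. 5, and the last two claims follow from it. ∎

**Proof of Theorem 1.** By Lemma 1, $q$ strictly decreases on $[0,\gamma]$ and strictly increases afterwards. In the original units, the minimizer is $\|\boldsymbol m\|\gamma$. Setting $g=0$ in Eq. 5 gives $1/q(\alpha^\star)=\theta^2/u+\rho^2/\epsilon$, and $\theta^2/u=(\rho\theta)^2/\Delta$. ∎

**Proof of Theorem 2.** If $\gamma>0$, then on $\Gamma_\gamma$ we have $\theta<1$ and $\rho=\epsilon\gamma\theta/(1-\theta^2)$, which increases with $\theta$. If $\gamma=0$, the representative is $(0,\theta_-)$ when $\rho_-=0$, and $(\rho_-,1)$ otherwise. In every case it has the smallest $\rho$ as well as the smallest $\theta$, so it minimizes $\rho\theta$. On $\Gamma_\gamma$,

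$$c=\rho\theta+\epsilon\gamma,\qquad (\epsilon b)^2=\epsilon+\epsilon\gamma\,\rho\theta.$$

So the representative minimizes $b$ and $c$. It therefore maximizes $g(\alpha)^2$ for every $\alpha\ge0$. Finally, $\gamma$ and $\theta$ determine $\rho$ whenever $\theta<1$. ∎

**Proof of Lemma 2.** In Eq. 4, each of $\gamma,b,c$ is nondecreasing in $\rho$ and nonincreasing in $\theta$. So the corner $(\rho_-,\theta_+)$ minimizes all three over $\mathcal B$. This corner lies in $\Gamma_{\gamma_-}$. By Theorem 2, the coefficients $b_-,c_-$ of $F$ equal those of the corner. Hence

$$b_-\le b_\gamma,\qquad c_-\le c_\gamma.$$

Part (a) follows by comparing numerators and denominators in Eq. 4.

For (b), the quotient is the product of $(T-g_\gamma)/F$ and $(T+g_\gamma)/F$. It suffices to show that both are positive and nonincreasing on $(\gamma_-,\gamma]$. The first has a positive decreasing numerator and a positive increasing denominator. The second equals

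$$\frac{b_-}{b_\gamma}\cdot\frac{(Tb_\gamma-\gamma)+(1+Tb_\gamma c_\gamma)\alpha}{\alpha-\gamma_-}\cdot\frac{1+c_-\alpha}{1+c_\gamma\alpha}.$$

The middle factor is positive and nonincreasing because $Tb_\gamma\ge\gamma$ (Lemma 1) and $\gamma_-\ge0$. The last factor is positive and nonincreasing because $c_-\le c_\gamma$. ∎

**Proof of Theorem 3.** Define

$$W(\alpha)=\max_{(\rho,\theta)\in\mathcal B}g(\alpha)^2=\max_{\gamma\in\mathcal I}g_\gamma(\alpha)^2,$$

where the equality is Theorem 2. The function $W$ is continuous and is nondecreasing beyond $\gamma_+$, so it attains its minimum $y_{rob}$. By Lemma 1, its minimizers are the solutions of Eq. 3. Let $\alpha_{rob}$ be any of them. Then

$$\kappa_{rob}=-\log(1+y_{rob}),\qquad y_{rob}\le W(0)\le T^2.$$

*The left curve is fixed.* Let $\gamma>\gamma_-$. On $[\gamma_-,\gamma]$, the curve $F^2$ strictly increases from zero and $g_\gamma^2$ strictly decreases to zero. So they cross exactly once, at an interior point. By Lemma 2(a), Step 2 always returns $\gamma_-$. Step 3 has a solution by Theorem 2, because the pairs with mode at least $\alpha^{(t)}$ form a nonempty compact set. By induction, the algorithm is well defined and $\gamma_{lo}^{(t)}=\gamma_-<\alpha^{(t)}<\gamma_{hi}^{(t)}$. Put

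$$y_t=F(\alpha^{(t)})^2>0,\qquad\text{so that}\qquad \kappa^{(t)}=-\log(1+y_t)<0.$$

*The iterates are monotone.* Fix $t$, and let $G=g_\gamma^2$ with $\gamma=\gamma_{hi}^{(t+1)}$. The old mode $\gamma_{hi}^{(t)}$ is a candidate in Step 3, so $G(\alpha^{(t)})\ge y_t=F(\alpha^{(t)})^2$. Hence $G$ crosses $F^2$ at or after $\alpha^{(t)}$. That is, $\alpha^{(t)}\le\alpha^{(t+1)}$ and $y_t\le y_{t+1}$.

By Steps 2 and 3, $W(\alpha^{(t)})$ is the larger of $y_t$ and $G(\alpha^{(t)})$. Therefore

$$G(\alpha^{(t)})=W(\alpha^{(t)})\ge y_{rob}\ge G(\alpha_{rob}).\tag{6}$$

Since $G$ strictly decreases on $[0,\alpha^{(t)}]$, this forces $\alpha^{(t)}\le\alpha_{rob}$. So

$$y_t\le F(\alpha_{rob})^2\le y_{rob}.\tag{7}$$

This proves the first display of the theorem.

*The rate.* Apply Lemma 2(b) at $\alpha^{(t)}\le\alpha^{(t+1)}$. Using $G(\alpha^{(t+1)})=y_{t+1}$ and Eq. 6,

$$\frac{T^2-y_{t+1}}{y_{t+1}}\le\frac{T^2-G(\alpha^{(t)})}{y_t}\le\frac{T^2-y_{rob}}{y_t}.$$

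Clearing denominators gives

$$y_{t+1}-y_t\ge\frac{y_{t+1}}{T^2}\,(y_{rob}-y_t)\ge\lambda\,(y_{rob}-y_t),\qquad \lambda=\frac{y_1}{T^2}\in(0,1].$$

Thus $y_{t+1}\ge(1-\lambda)y_t+\lambda y_{rob}$. Since $\log(1+y)$ is increasing and concave,

$$\kappa^{(t+1)}-\kappa_{rob}\le(1-\lambda)\bigl(\kappa^{(t)}-\kappa_{rob}\bigr).$$

Now $C=1/T^2$, so $\lambda\ge C\log(1+y_1)=C|\kappa^{(1)}|$. Hence $1-\lambda\le(1+\lambda)^{-1}\le(1+C|\kappa^{(1)}|)^{-1}$, and the rate follows by induction.

Finally, $y_t\to y_{rob}$, so Eq. 7 gives $F(\alpha^{(t)})\to F(\alpha_{rob})$. As $F$ is strictly increasing, $\alpha^{(t)}\uparrow\alpha_{rob}$. This holds for every solution $\alpha_{rob}$, so there is only one. ∎

## Appendix B. The expansion behind Eq. 1

Chakrabarti (2021, Theorems 1–3) motivates Eq. 1 by dropping small terms from an expansion in $1/n$. Nothing above depends on this expansion. We record it because it needs a hypothesis beyond the finite moments assumed there.

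We return to the original units and fix $\alpha>0$. Let $\boldsymbol x=\boldsymbol m+\alpha\hat{\boldsymbol z}$ and $\boldsymbol v=\boldsymbol x/(\boldsymbol m^T\boldsymbol x)$, so that the portfolio is $\Sigma^{-1/2}\boldsymbol v$. By the law of total variance, its expected Sharpe ratio is

$$\frac{E[\boldsymbol z^T\boldsymbol v]}{\sqrt{E\|\boldsymbol v\|^2+\operatorname{Var}(\boldsymbol z^T\boldsymbol v)}}.\tag{8}$$

Let $P$ be the projection orthogonal to $\boldsymbol m$. For Gaussian returns with $p\ge2$, the variable $\boldsymbol m^T\boldsymbol x$ is independent of $P\boldsymbol x$ and has positive density at zero. Then $E\|\boldsymbol v\|^2=\infty$, and the portfolio's return has no finite second moment. So we also assume that the denominator stays away from zero.

**Proposition 1.** *Fix $p$, $\alpha>0$ and a return distribution with finite fourth moments. Suppose that, for some $\delta>0$ and all $n$, we have $\boldsymbol m^T\boldsymbol x\ge\delta$ almost surely. Put $\boldsymbol\chi=\boldsymbol m+\alpha\boldsymbol z$, $D=\boldsymbol m^T\boldsymbol\chi$, $\Delta=\|P\boldsymbol z\|^2$ and $\tau=\alpha^2\|\boldsymbol m\|^2/(nD^2)$. Then the ratio in Eq. 8 equals*

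$$\frac{\boldsymbol z^T\boldsymbol\chi+\alpha\tau\Delta}{\sqrt{\|\boldsymbol\chi\|^2+\alpha^2(p-1)/n+\tau\Delta\,(3\alpha^2+\|\boldsymbol\chi\|^2)}}+O(n^{-3/2}).$$

This is the formula of Theorem 2 in that paper, since $\|\boldsymbol m\|^2\Delta=\|\boldsymbol m\|^2\|\boldsymbol z\|^2-(\boldsymbol m^T\boldsymbol z)^2$.

**Proof.** We use the delta method. Let $\boldsymbol\xi=\hat{\boldsymbol z}-\boldsymbol z$. Then $E\boldsymbol\xi=0$, $E\boldsymbol\xi\boldsymbol\xi^T=I/n$ and $E\|\boldsymbol\xi\|^4=O(n^{-2})$. Also $D=E[\boldsymbol m^T\boldsymbol x]\ge\delta$. Put $\eta=\alpha\boldsymbol m^T\boldsymbol\xi/D$. Splitting $\boldsymbol v$ along and across $\boldsymbol m$ gives

$$D\boldsymbol v=\boldsymbol\chi+\alpha\boldsymbol Y,\qquad \boldsymbol Y=\frac{P\boldsymbol\xi-\eta P\boldsymbol z}{1+\eta}.$$

We have $1+\eta\ge\delta/D$, $E\eta^2=\tau$ and $E[\eta P\boldsymbol\xi]=0$. Expand $(1+\eta)^{-1}=1-\eta+\eta^2/(1+\eta)$. The remainders in $\boldsymbol Y$ and $\boldsymbol Y\boldsymbol Y^T$ beyond second order are $O(\|\boldsymbol\xi\|^3+\|\boldsymbol\xi\|^4)$. So, up to $O(n^{-3/2})$,

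$$E\boldsymbol Y=\tau P\boldsymbol z,\qquad E\boldsymbol Y\boldsymbol Y^T=P/n+\tau P\boldsymbol z\boldsymbol z^TP.$$

Now use $\boldsymbol\chi^TP\boldsymbol z=\alpha\Delta$ and $\|\boldsymbol\chi\|^2=D^2/\|\boldsymbol m\|^2+\alpha^2\Delta$. To the same order,

$$\begin{aligned}
D\,E[\boldsymbol z^T\boldsymbol v]&=\boldsymbol z^T\boldsymbol\chi+\alpha\tau\Delta,\\
D^2E\|\boldsymbol v\|^2&=\|\boldsymbol\chi\|^2+\alpha^2(p-1)/n+3\alpha^2\tau\Delta,\\
D^2\operatorname{Var}(\boldsymbol z^T\boldsymbol v)&=\alpha^2(\Delta/n+\tau\Delta^2)=\tau\Delta\|\boldsymbol\chi\|^2.
\end{aligned}$$

Substituting into Eq. 8 completes the proof. ∎
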